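# Dimension-Free Quantum Speedups for Finite-Sum Optimization with Trace-Bounded Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sum optimization asks for a minimizer of $F(x)=\frac1n\sum_{i=1}^n f_i(x)+\psi(x)$ over $\mathbb R^d$, given gradients of the $f_i$. The quantum algorithm of Zhang et al. (2024) improves on classical methods only when $d$ is small. The smooth examples behind the problem, however, have curvature bounded in *trace*, not just in operator norm. We ask whether this property can replace low dimension, and show that it can.

Let $\psi$ be $\mu$-strongly convex, and let each $f_i$ be convex and smooth with respect to an unknown matrix of trace at most $\kappa\mu$. In the worst case over $d$, the quantum query complexity is $\tilde\Theta(n+n^{2/3}\kappa^{1/3})$, while the classical one is $\tilde\Theta(n+\min\{\sqrt{n\kappa},n\kappa^{1/3}\})$. The speedup reaches $n^{1/3}$, and our upper bounds do not depend on $d$. We also determine both complexities, up to logarithmic factors, for every Schatten norm, for a curvature bound shared by all components, and without strong convexity.

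## 1 Introduction

Many training objectives are an average of convex losses plus a known convex regularizer:
$$F(x)=\frac1n\sum_{i=1}^n f_i(x)+\psi(x),\qquad x\in\mathbb R^d. \tag{1}$$
Typically $f_i$ is the risk of a linear model on the $i$-th block of data. It is then an average of terms $\mathrm{loss}_s(\langle c_s,x\rangle)$, with convex 1-smooth losses and $\|c_s\|^2\le\ell$. Its curvature is dominated by the average of the matrices $c_sc_s^\top$. That average can have any rank, but its trace is at most $\ell$.

The standard theory uses only the weaker fact that $f_i$ is $\ell$-smooth. For $\mu$-strongly convex $\psi$ and $\kappa=\ell/\mu$, the classical complexity is then $\tilde\Theta(n+\sqrt{n\kappa})$ (Allen-Zhu, 2017; Woodworth and Srebro, 2016). Liu et al. (2023) proposed measuring curvature in the Schatten $p$-norm instead. They found the optimal exponent $p/(2p+1)$ for a single quadratic, and gave extensions to Lipschitz Hessians and to empirical risk minimization with direct data access.

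Zhang et al. (2024) introduced the quantum version of (1). They proved the bounds
$$\tilde O\big(n+\sqrt d+\sqrt\kappa\,(n^{1/3}d^{1/3}+n^{-2/3}d^{5/6})\big)\qquad\text{and}\qquad\tilde\Omega(n+n^{3/4}\kappa^{1/4}),$$
the second for large $d$. Their algorithm rests on quantum mean estimation, which has no advantage in high dimension (Cornelissen et al., 2022; Sidford and Zhang, 2023). An entry in the collection of Senge (2026, §10.31.1) reports that general smooth components admit no quantum speedup in high dimension. For $n=1$, see Garg et al. (2021) and Augustino et al. (2026). Yet every smooth example listed by Zhang et al. has the trace bound above. We ask: *can bounded trace take the place of low dimension as a source of quantum speedup?*

**Contributions.** We answer this question with matching upper and lower bounds, in the oracle model of Zhang et al.

**Definition 1 (Quantum finite-sum oracle).** A quantum query applies $O_F|x\rangle|i\rangle|0\rangle=|x\rangle|i\rangle|\nabla f_i(x)\rangle$ or its inverse. A classical query returns $\nabla f_i(x)$ for one pair $(i,x)$.

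For $A\succeq0$, call $f$ *$A$-smooth* if
$$0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac12(y-x)^\top A(y-x)\quad\text{for all }x,y.$$
We study two classes of objectives. The algorithm knows the scalar parameters but none of the matrices.

- $\mathcal C(\tau,\lambda)$: there is one $A\succeq0$ with $\operatorname{tr}A\le\tau$ such that every $f_i$ is $(A+\lambda I)$-smooth.
- $\mathcal S_p(\ell)$, for $1\le p\le\infty$: each $f_i$ is $A_i$-smooth for some $A_i$ with Schatten norm $\|A_i\|_p\le\ell$.

Thus $\mathcal S_\infty(\ell)$ is the usual smooth class, and the linear models above lie in $\mathcal S_1(\ell)$.

**Problem 1.** Given $F$ in one of these classes, output $x$ with $\mathbb E F(x)\le F^*+\epsilon$, in either of two cases:

1. $\psi$ is $\mu$-strongly convex and $F(0)-F^*\le\Delta$.
2. $\psi$ is convex and $F$ has a minimizer of norm at most $R$. Here we set $\mu:=\epsilon/R^2$.

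In both cases write $\kappa=\ell/\mu$ and
$$Q_m(\mu)=n+\sqrt{n\lambda/\mu}+(nm\tau/\mu)^{1/3}.$$

**Theorem 1 (Informal version of Theorem 3 and Corollaries 1 and 2).** *On $\mathcal C(\tau,\lambda)$, Problem 1 can be solved in every dimension with $\tilde O(Q_1(\mu))$ quantum queries, or with $\tilde O(Q_n(\mu))$ classical queries. On $\mathcal S_p(\ell)$, it can be solved within the bounds of Table 1.*

**Table 1.** Query complexity of Problem 1, up to logarithmic factors, in the worst case over $d$.

| Class | Classical | Quantum |
|---|---|---|
| $\mathcal S_\infty(\ell)$ (earlier work) | $n+\sqrt{n\kappa}$ | $n+\sqrt{n\kappa}$ |
| $\mathcal S_p(\ell)$ (**this work**) | $n+\min\{\sqrt{n\kappa},\ n(n^{1-p}\kappa^p)^{\frac1{2p+1}}\}$ | $n+n(\kappa/n)^{\frac p{2p+1}}$ |
| $\mathcal S_1(\ell)$ (**this work**) | $n+\min\{\sqrt{n\kappa},\ n\kappa^{1/3}\}$ | $n+n^{2/3}\kappa^{1/3}$ |
| $\mathcal C(\tau,\lambda)$ (**this work**) | $n+\sqrt{n\lambda/\mu}+(n^2\tau/\mu)^{1/3}$ | $n+\sqrt{n\lambda/\mu}+(n\tau/\mu)^{1/3}$ |

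**Theorem 2 (Informal version of Theorem 4).** *Every entry of Table 1 is also a lower bound, up to logarithmic factors, once $d$ is polynomially large.*

For $\kappa\le n^3$, a Schatten bound therefore does not help classical algorithms beyond logarithms. It does help quantum algorithms, by a power of $\kappa/n$, for every finite $p$. For $p=1$ and $\kappa\ge n$, the speedup is $\min\{(\kappa/n)^{1/6},n^{1/3}\}$. On $\mathcal C(n^2\mu,0)$ the two complexities are $\tilde\Theta(n)$ and $\tilde\Theta(n^{4/3})$.

To compare with Zhang et al., note that $\ell$-smooth components lie in $\mathcal C(d\ell,0)$. So $\tau$ takes over the role of $d\ell$, and this substitution already lowers their term $\sqrt\kappa\,(nd)^{1/3}$ to $(nd\kappa)^{1/3}$.

**Techniques.** Our only quantum tool is Grover search over the index $i$. As in MISO (Mairal, 2015), we store an affine lower bound for each component and repair those that are inaccurate. If the error is concentrated on $n/\rho$ components, finding one takes $\rho$ classical queries or $\sqrt\rho$ quantum queries. Charging searches to wrong predictions is an idea of Lin and Lin (2016). The task is to find a potential that pays for each search.

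Our potential is the expected minimum of the current model under a Gaussian linear perturbation, as in perturbed-leader methods (Kalai and Vempala, 2005). The iterate takes short steps toward the mean minimizer, in the manner of accelerated bundle-level methods (Lan, 2015). That mean is a relative of the Steiner point (Bubeck et al., 2020). Such points were recently used to optimize a single function in a known geometry (Martínez-Rubio and Guzmán, 2026; Martínez-Rubio et al., 2026; Loginov et al., 2026). Our geometry is unknown, so we learn the covariance with a matrix square root, as in AdaGrad (Duchi et al., 2011).

The main step is to attach a small hinge to each repair. With covariance of trace proportional to $m\tau$, a repair then earns about $\min\{\rho,\sqrt{m\rho}\}$ units of potential. Grover search is paid for at $m=1$, whereas sampling needs $m=n$. This accounts for the whole speedup.

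The lower bounds take three steps:

1. We build a chain whose undiscovered links are hidden behind an isotropic term of small trace. This plays the role of the wall function of Bubeck et al. (2019).
2. For quantum algorithms, each component gets its own chain. We bound their total progress by purifying the input, following Zhandry (2019).
3. For classical algorithms, the links of one chain go to random components, as in Arjevani and Shamir (2017).

**Open questions.**

- We count queries only. Does the speedup survive in gate complexity?
- Our hard components are not risks of linear models. Does the separation persist on that subclass?
- What happens for $p<1$? At $p=1/2$, our quantum formula becomes the lower bound $n+n^{3/4}\kappa^{1/4}$ of Zhang et al.

## 2 Preliminaries

**Notation.** Vector norms are Euclidean, and $s_\pm=\max\{\pm s,0\}$. The regularizer $\psi$ is finite everywhere. Tildes hide polylogarithmic factors in $n$, $(\tau+\lambda)/\mu$, $\kappa$ and $\Delta/\epsilon$, but never in $d$. Operations other than queries are free, and real arithmetic is exact. We put $\bar\ell=\tau+\lambda$.

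We use two matrix facts.

- **(M1)** If $u\ge0$ is $A$-smooth, then $\nabla u(x)\nabla u(x)^\top\preceq2u(x)A$. Indeed, $u(x)+s\langle\nabla u(x),b\rangle+\frac{s^2}2b^\top Ab\ge0$ for all $s$ and $b$, so its discriminant in $s$ is nonpositive.
- **(M2)** If $qq^\top\preceq B_1+B_2$ with $B_1,B_2\succeq0$, then $q=B_1^{1/2}b_1+B_2^{1/2}b_2$ with $\|b_1\|,\|b_2\|\le1$. Take $b_j=B_j^{1/2}(B_1+B_2)^{+}q$, using the pseudoinverse.

**Quantum search.**

**Lemma 1 (Boyer et al., 1998).** *If a predicate holds on at least $n/s$ elements of $[n]$, where $s\ge1$ is known, then $O(\sqrt s\log 2n)$ quantum evaluations find such an element with probability at least $1-1/(2n)$.*

Uniform sampling achieves the same with $O(s\log2n)$ classical evaluations.

**Perturbed minimizers.** Let $G$ be continuous and $\beta$-strongly convex on a closed ball $X$. Define
$$V(\xi)=\min_{v\in X}\{G(v)+\langle\xi,v\rangle\},$$
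and let $v_\xi$ be the minimizer. Then $V$ is concave, and its gradient $v_\xi$ is $1/\beta$-Lipschitz. For $\xi\sim\mathcal N(0,B)$ put
$$\Phi(G,B)=\mathbb EV(\xi),\qquad z(G,B)=\mathbb Ev_\xi\in X.$$
Note that $\Phi(G,B)\le G(v)$ for every $v\in X$.

## 3 Algorithms in Convex Settings

This section treats $F\in\mathcal C(\tau,\lambda)$. One algorithm serves both models, with $m=1$ for quantum queries and $m=n$ for classical queries.

### 3.1 Strongly convex setting

Write $u_i=f_i/n$. The algorithm keeps *records*, which are points at which it has stored $\nabla u_i$. Let $\check u_i\le u_i$ be the maximum of the tangent planes at the records of $i$. Define
$$\check F=\psi+\sum_i\check u_i,\qquad \operatorname{gap}_X(x)=F(x)-\min_X\check F.$$
The algorithm halves this gap repeatedly, without ever evaluating it. It uses two subroutines. The first substitutes for function values, and the second learns a covariance.

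**Lemma 2.** *Given $x,x'$ and $\eta>0$, one can compute $I^-\le u_i(x')-u_i(x)\le I^+$ from $O(\log(2+\bar\ell\|x'-x\|^2/\eta))$ nonadaptive gradient queries, so that every affine $h\le u_i$ satisfies*
$$I^+-I^-\le\tfrac1{24}\big[(u_i-h)(x)+(u_i-h)(x')\big]+\eta.$$

**Lemma 3.** *There is an online rule* Cover *that receives vectors $q_1,q_2,\dots$ and outputs $0=B_0\preceq B_1\preceq\cdots$ with $q_sq_s^\top\preceq B_s$. Moreover, $\operatorname{tr}B_s\le2\operatorname{tr}M$ for every $M$ that dominates $q_1q_1^\top,\dots,q_sq_s^\top$.*

Fix a step size $\theta\le1/2$ and a current point $x$. The *table* holds one affine function $a_i(v)=\langle y_i,v-x\rangle-e_i$ for each component. Call $a_i$ *valid* if
$$\hat a_i(v):=u_i(x)+\langle y_i,v-x\rangle-\theta e_i\le\check u_i(v)\quad\text{for all }v.$$
Validity implies $e_i\ge0$, and it is preserved by convex combinations.

The *cut at $x'$* is the affine function with
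$$y=\nabla u_i(x'),\qquad e=\big(\langle y,x'-x\rangle-I^-\big)/\theta.$$
For this function, $\hat a$ is the tangent plane at $x'$ lowered by at most $I^+-I^-$. So the cut is valid once $x'$ is recorded.

The state also contains a strongly convex function $\Psi$, a covariance $B$, and counters $K_i$. The following quantities are always computed from the current state, where $\delta>0$ is a parameter:
$$L=\psi-\psi(x)+\sum_ia_i,\qquad z=z(\Psi+L,B),\qquad x'=x+\theta(z-x),$$
$$E=\sum_ie_i,\qquad K=\sum_iK_i,\qquad b_i=\delta(1+K_i)+e_i/24.$$
The *error* of component $i$ is
$$\gamma_i=\frac{u_i(x')-u_i(x)}\theta-a_i(z)=\frac{(u_i-\hat a_i)(x')}{\theta}\ge0.$$
We always apply Lemma 2 with $\eta=\theta\delta/24$. It yields computable bounds $\gamma_i^\pm=I^\pm/\theta-a_i(z)$ with
$$\gamma_i^-\le\gamma_i\le\gamma_i^+,\qquad\gamma_i^+-\gamma_i^-\le(\gamma_i+e_i+\delta)/24.$$
Hence $\frac{23}{24}\gamma_i^+\le\gamma_i^-+b_i$, and so
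$$\gamma_i^+\le3\max\{\gamma_i^-,b_i\}. \tag{2}$$

Call $i$ *active* if $\gamma_i^-\ge b_i$. For $0\le j\le J:=\lceil\log_4n\rceil$, let $M_j$ be the set of active $i$ with $\gamma_i^-\ge4^j\delta$. Call the state *quiet* if $|M_j|<n4^{-j}$ for all $j$.

**Algorithm 1: Halve**

*Input:* a ball $X$ of diameter $D$, a point $x\in X$, and records with $\operatorname{gap}_X(x)\le\Gamma$.

*Parameters:*
$$Q=Q_m(\Gamma/D^2),\quad\Lambda=C\ln2Q,\quad T=\frac1\theta=\frac{\Lambda Q}n,\quad\bar N=\Lambda^3Q,\quad\beta=\frac{\Gamma T}{D^2},\quad\delta=\frac\Gamma{24(4J+1)n},$$
$$\omega=\frac1{12\ln(2+\bar N)},\qquad\alpha=\frac\omega{24},\qquad P=1+D\sqrt{6\bar\ell/\delta},\qquad Z=\frac{32\sqrt{\ln3P}}\alpha.$$

1. Compute the cuts at all records. Choose each $a_i$ as a convex combination of the cuts of $i$, so as to maximize $\min_XL$.
2. Set $\Psi=\frac\beta2\|\cdot-x\|^2$ and $t=N=K_1=\dots=K_n=0$. Start Cover with $B=0$. Throughout, $Y$ denotes $\Gamma/4+6\delta K+E/4$.
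3. While $t<20T$ and $N<\bar N$:
   - **Wait.** As long as $L(z)>-Y$, increase $t$ continuously and add $L\,dt$ to $\Psi$. If $t$ reaches the next multiple of $\alpha$, reset all $K_i$ to $0$ and return to the loop test.
   - Run Algorithm 2.
   - **Update**, if it returns an index $i$. Record $x'$ for $i$, and let $\phi$ be the cut at $x'$ minus $a_i$. Put $\rho=\gamma_i^-/\delta$, $k=\min\{\rho,\sqrt{m\rho}\}$ and $w=\omega k/\rho$. Add $k$ to both $K_i$ and $N$, and set
   $$a_i\leftarrow a_i+w\phi,\qquad\Psi\leftarrow\Psi+\alpha w\phi_+,\qquad B\leftarrow\mathrm{Cover}(Zw\nabla\phi).$$
   - **Step**, if it returns "quiet". Set $x\leftarrow x'$ and $e_i\leftarrow\gamma_i^+$ for all $i$, keeping the slopes $y_i$.
4. Return $x$ and the records.

**Algorithm 2: Search**

1. For $j=0,\dots,J$, look for an element of $M_j$, using Lemma 1 if $m=1$ and sampling otherwise, with $s=4^j$. Return the first element found.
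2. If none is found, compute all $\gamma_i^\pm$. Return "quiet" if the state is quiet, and any active index otherwise.

The absolute constant $C$ is chosen so that
$$\Lambda^2\omega\ge10^9(\ln3P+J). \tag{3}$$
This is possible because $\ln3P+J=O(\ln2Q)$ and $1/\omega=O(\ln C+\ln2Q)$. In particular $\theta\le1/2$.

We call the part of a run between consecutive resets a *window*. Every window except the last has duration $\alpha$.

**Theorem 3.** *Repeated calls to Algorithm 1 solve Case 1 of Problem 1 on $\mathcal C(\tau,\lambda)$. The output is always $\epsilon$-optimal. The expected number of queries is $\tilde O(Q_1(\mu))$ in the quantum model and $\tilde O(Q_n(\mu))$ in the classical model.*

The proof uses two more lemmas. The first measures what an Update earns, and the second collects the invariants. Lemmas 2–5 are proved in Appendix A.

**Lemma 4.** *Let $G$ be continuous and $\beta$-strongly convex on $X$. Let $\phi$ be affine, with $\gamma:=\phi(z(G,B))>0$ and $|\phi|\le P\gamma$ on $X$. Let $w>0$, $0<\alpha\le1$ and $Z=32\alpha^{-1}\sqrt{\ln3P}$. If $B'\succeq B$ and $B'\succeq Z^2w^2\nabla\phi\nabla\phi^\top$, then*
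$$\Phi(G+w\phi+\alpha w\phi_+,B')\ge\Phi(G,B)+\frac{w\gamma}2-\frac{\operatorname{tr}(B'-B)}\beta.$$

**Lemma 5.** *Algorithm 1 has the following properties.*

- **(a)** *The table is always valid. Initially, $L\ge-2\Gamma T$ on $X$.*
- **(b)** *$F(x)$ never increases, and there are at most $8T$ Steps. The values of $E$ just before Steps sum to at most $8\Gamma T$. The values just after Steps sum to at most $\Gamma T$.*
- **(c)** *In each window, the weights $w$ applied to any one component sum to at most $1/4$.*
- **(d)** *Every Update satisfies the hypotheses of Lemma 4, with $G=\Psi+L$ and $w\gamma=\omega\delta k$. At the end, $\operatorname{tr}B/\beta\le\omega\delta(N+Q)/8$.*
- **(e)** *The loop terminates, adds $\tilde O(Q)$ records, and makes $\tilde O(Q)$ queries in expectation.*

**Lemma 6.** *Algorithm 1 always returns with $\operatorname{gap}_X(x)\le\Gamma/2$.*

*Proof.* Fix a run. In this proof, $\check u_i$ and $\check F$ refer to the final records. Let $v^*$ minimize $\check F$ on $X$, and let $\Gamma'\ge0$ be the final gap. At each moment define
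$$\sigma_i=\check u_i(v^*)-u_i(x)-a_i(v^*),\qquad\Sigma=\sum_i\sigma_i,$$
$$W=\Psi(v^*)+L(v^*)+\Sigma-\Phi(\Psi+L,B).$$
Validity gives $\sigma_i\ge(1-\theta)e_i\ge e_i/2$. We also have $W\ge\Sigma$ and, by Lemma 5(b),
$$L(v^*)+\Sigma=\check F(v^*)-F(x)\le-\Gamma'. \tag{4}$$
By (4) and Lemma 5(a), initially $W\le\frac52\Gamma T$. We now track $W$ through each kind of move.

*Waits.* Consider a Wait of duration $s>0$. Let $v_\xi$ and $z$ be the minimizers and their mean at its end. By strong convexity $z$ moves continuously, so $L(z)\ge-Y$. Using $v_\xi$ as a test point in the earlier minimum shows that $\Phi$ changes by at least
$$s\,\mathbb EL(v_\xi)\ge sL(z)\ge-sY.$$
By (4) and $E\le2\Sigma$, the change in $W$ is at most $s(\Gamma/4-\Gamma'-\Sigma/2+6\delta K)$. The resets ensure $\int K\,dt\le\alpha N$. Hence all Waits together contribute at most
$$(\Gamma/4-\Gamma')t-\tfrac12\int\Sigma\,dt+\tfrac14\omega\delta N. \tag{5}$$

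*Steps.* A Step changes $L$ by a constant, so it leaves $L(v^*)-\Phi$ unchanged. It changes $\sigma_i$ by
$$\gamma_i^+-\theta\gamma_i-(1-\theta)e_i\in[-e_i,\gamma_i^+], \tag{6}$$
where $e_i$ is the value before the Step. By Lemma 5(b), all Steps together contribute at most $\Gamma T$.

*Updates.* An Update leaves $L(v^*)+\Sigma$ unchanged. The cut $a_i+\phi$ is valid, so $\phi(v^*)\le\sigma_i$. Therefore $\Psi(v^*)$ grows by at most $\alpha w\sigma_i$, and the new value of $\sigma_i$ is at least $(1-w)\sigma_i$. By Lemmas 4 and 5(d), all Updates together contribute at most
$$H-\tfrac12\omega\delta N+\tfrac18\omega\delta(N+Q),\qquad\text{where }H:=\sum_{\text{Updates}}\alpha w\sigma_i. \tag{7}$$

*Bounding $H$.* Let $e_i^{(j)}$ be the sum of the values of $e_i$ just before the Steps in windows $j$ and $j+1$. Take any moment after all Updates of window $j$ and no later than the end of window $j+1$. Write $\sigma_i'$ and $\Sigma'$ for the values at that moment.

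By Lemma 5(c) and (6), the value $\sigma_i$ before any Update in window $j$ satisfies $\sigma_i'\ge\sigma_i/2-e_i^{(j)}$. Applying Lemma 5(c) again, window $j$ contributes at most $\frac\alpha2\big(\Sigma'+\sum_ie_i^{(j)}\big)$ to $H$.

For the last two windows, choose the final moment. For every other window, average over the time in window $j+1$, which has duration $\alpha$. Since $\sum_{i,j}e_i^{(j)}\le16\Gamma T$ and $\alpha\le1/24$,
$$H\le\tfrac12\int\Sigma\,dt+\Sigma_{\rm final}+\Gamma T. \tag{8}$$

*Conclusion.* Add the initial value, the Steps, (5), (7) and (8). Using $W_{\rm final}\ge\Sigma_{\rm final}$ and $\omega\delta Q\le\Gamma T$, we get
$$\tfrac18\omega\delta N+(\Gamma'-\Gamma/4)\,t\le5\Gamma T.$$
Suppose $\Gamma'>\Gamma/2$. Then $t<20T$, and $N\le960(4J+1)\Lambda Q/\omega<\bar N$ by (3). The loop would not have stopped, a contradiction. ∎

*Proof of Theorem 3.* Start at $x=0$ and record $0$ for every component. Let $v$ minimize $\check F$ on $\mathbb R^d$. The initial gap $\Gamma_0=\check F(0)-\check F(v)$ is computable, and $\Gamma_0\ge\frac\mu2\|v\|^2$. For $s=1/(2+2\bar\ell/\mu)$,
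$$F(sv)\le F(0)-s\Gamma_0+s^2\bar\ell\,\Gamma_0/\mu\le F(0)-s\Gamma_0/2.$$
Hence $\Gamma_0\le4(1+\bar\ell/\mu)\Delta$.

Given $\operatorname{gap}_{\mathbb R^d}(x)\le\Gamma$, call Algorithm 1 on the ball $X$ of radius $\sqrt{2\Gamma/\mu}$ around $x$. Every later model is $\mu$-strongly convex and lies between the current model and $F$, so its minimizer belongs to $X$. By Lemma 6, the call returns with $\operatorname{gap}_{\mathbb R^d}\le\Gamma/2$.

After $O(\log(2+\Gamma_0/\epsilon))$ calls, $x$ is $\epsilon$-optimal. Each call has $\Gamma/D^2=\mu/8$. All records lie within $O(\sqrt{\Gamma_0/\mu})$ of the origin, so line 1 costs $\tilde O(1)$ queries per record. Lemma 5(e) now gives the query bound. ∎

### 3.2 Corollaries for non-strongly convex and Schatten settings

**Corollary 1.** *Theorem 3 also holds in Case 2 of Problem 1.*

*Proof.* Let $X$ be the ball of radius $R$ around the origin. Record $0$ for every component, and start at the minimizer of $\check F$ on $X$. Its gap is at most $\bar\ell R^2/2$. Halve this bound until it is at most $\epsilon$. Every call has $\Gamma/D^2\ge\mu/4$. ∎

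**Corollary 2.** *In both cases, Problem 1 on $\mathcal S_p(\ell)$ can be solved within the bounds of Table 1, up to logarithmic factors.*

*Proof.* The inclusion $\mathcal S_p(\ell)\subseteq\mathcal C(0,\ell)$ gives $\tilde O(n+\sqrt{n\kappa})$. Now let $p<\infty$ and $\lambda>0$. We have
$$A_i\preceq(A_i-\lambda I)_++\lambda I,\qquad\operatorname{tr}(A_i-\lambda I)_+\le\ell^p\lambda^{1-p}.$$
Taking $A=\sum_i(A_i-\lambda I)_+$ shows that $\mathcal S_p(\ell)\subseteq\mathcal C(n\ell^p\lambda^{1-p},\lambda)$. Choose $\lambda=n\mu s^2$, where $s^{2p+1}=m(\kappa/n)^p$. Then $Q_m(\mu)=n+2ns$. ∎

## 4 Quantum and Classical Lower Bounds

The bounds in this section allow query points of any norm. They also allow the oracle to return $f_i(x)$ along with the gradient. The auxiliary symbols of Section 3 are no longer in use.

### 4.1 Hard instances

For $s\in\mathbb R$ and $r\ge0$, define the helper function
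$$\varphi(s,r)=\min_{\rho\ge0}\big\{\rho^2+(|s|-\rho)_+^2+(r-\rho)_+^2\big\}.$$
For an integer $k\ge1$, put $\nu=1/(100nk^2)$ and $b=\lceil200\nu^{-2}\ln(20nk)\rceil$.

A *chain* consists of independent uniform vectors $v_1,\dots,v_k\in\{\pm b^{-1/2}\}^b$. It defines a linear term and $k-1$ *links* on $\mathbb R^b$:
$$g_0(x)=-k\langle v_1,x\rangle,\qquad g_j(x)=4k^2\varphi\big(\langle v_j-v_{j+1},x\rangle,\nu\|x\|\big)\quad(1\le j<k).$$
The *mask* is the function $2k^2\nu^2\|x\|^2$.

Say that $x$ *sees* $v_j$ if $|\langle v_j,x\rangle|>\nu\|x\|/4$. By Hoeffding's inequality, a fixed $x$ sees $v_j$ with probability at most $\pi:=(10nk)^{-6}$.

**Definition 2 (Hard instances).** Both instances have $\psi(x)=\|x\|^2/(2n)$.

- *Instance I* has $c=n$ independent chains, in separate blocks of $b$ coordinates. The component $f_i$ is $\sum_{j=0}^{k-1}g_j$ for chain $i$.
- *Instance II* has $c=1$ chain, and $g_0$ belongs to $f_1$. Split the links into consecutive groups of size $\lceil n/2\rceil$, the last possibly smaller. Assign each group to components by an independent uniform injection. Then add masks so that every component has exactly $r=\lceil(k-1)/\lceil n/2\rceil\rceil\le1+2k/n$ nonlinear terms.

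An instance is *regular* if no vector sees another vector of its own chain. This fails with probability at most $nk^2\pi\le0.01$. A point *finishes* a chain if its block sees the last vector of that chain.

**Lemma 7.** *The instances have the following properties.*

- **(a)** *If $x$ sees neither $v_j$ nor $v_{j+1}$, then $g_j$ has the same value and gradient at $x$ as the mask.*
- **(b)** *In a regular instance, each $f_i$ is $A_i$-smooth with $A_i\preceq A$ and $\|A\|_\infty=O(k^2)$. Moreover, $\operatorname{tr}A=O(ck^3\ln2nk)$. The trace of $A_i$ is $O(k^3\ln2nk)$ in Instance I, and $O(k^2(1+k/n)\ln2nk)$ in Instance II.*
- **(c)** *A regular instance has $F(0)-F^*\le\Delta:=ck/n$. Any point that finishes at most half of the chains has error at least $\Delta/6$.*

### 4.2 Query lower bounds

**Lemma 8.** *On Instance I, the output of a quantum algorithm with at most $nk/50$ queries finishes at most a $1/20$ fraction of the chains in expectation.*

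**Lemma 9.** *On Instance II with $k>100$, the output of a classical algorithm with at most $nk/50$ queries finishes the chain with probability at most $1/20$.*

Lemmas 7–9 are proved in Appendix B.

**Theorem 4.** *Consider Case 1 of Problem 1 with $\epsilon\le\Delta/10$, or Case 2. Let $S$ be any entry of Table 1. For all $d\ge\operatorname{poly}(S)$, every algorithm of the corresponding type makes $\tilde\Omega(S)$ expected queries on some objective in the corresponding class.*

*Proof.* Suppose an algorithm makes at most $nk/500$ expected queries on each regular instance. Stop it after $nk/50$ queries. By Lemma 8 or 9 and Markov's inequality, with probability at least $0.89$ the instance is regular and at most half of its chains are finished.

On a regular instance, the stopping rule interferes with probability at most $0.1$. So on some regular instance, the original algorithm has error at least $\Delta/6$ with probability at least $0.79$. Its expected error there exceeds $\Delta/10$. Hence $\Omega(nk)$ queries are necessary.

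The instances have $\mu=1/n$. They also belong to Case 2, with $R^2=2n\Delta$ and $\epsilon=\Delta/10$, for which $\epsilon/R^2=1/(20n)$. Rescaling $x$ and $F$ gives any prescribed pair $(\mu,\Delta)$ or $(R,\epsilon)$, and preserves ratios of curvature to $\mu$. Unused coordinates may be added freely.

It remains to choose $k$. Instance I with $k=1$ has linear components, so it gives $\Omega(n)$ in every class. This covers every situation in which the value of $k$ below is bounded by a constant. By Lemma 7(b) and $\|A_i\|_p\le\|A_i\|_\infty^{1-1/p}(\operatorname{tr}A_i)^{1/p}$, the following values are admissible, up to constant and logarithmic factors.

| Instance | Class | $k$ |
|---|---|---|
| I | $\mathcal C(0,\lambda)$ | $\sqrt{\lambda/(n\mu)}$ |
| I | $\mathcal C(\tau,0)$ | $(\tau/(n^2\mu))^{1/3}$ |
| I | $\mathcal S_p(\ell)$ | $(\kappa/n)^{p/(2p+1)}$ |
| II | $\mathcal C(\tau,0)$ | $(\tau/(n\mu))^{1/3}$ |
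| II | $\mathcal S_p(\ell)$ | $\min\{\sqrt{\kappa/n},\ (n^{1-p}\kappa^p)^{1/(2p+1)}\}$ |

The rows for Instance I apply to both types of algorithm, and $\mathcal S_\infty(\ell)=\mathcal C(0,\ell)$. Multiplying each value of $k$ by $n$ gives Table 1. ∎

## A Proof Details for the Algorithms

*Proof of Lemma 2.* Let $q(s)=u_i(x+s(x'-x))$. Partition $[0,1]$ at the points $\frac12(24/25)^j$ and their reflections about $1/2$. Continue until the end cells have length $s_0$ with $2s_0^2\bar\ell\|x'-x\|^2\le\eta$.

Let $I^-$ and $I^+$ be the left and right Riemann sums of the nondecreasing function $q'$. The end cells contribute at most $\eta$ to $I^+-I^-$. Every other cell has length at most $\min\{s,1-s\}/24$ for each $s$ in it. Those cells therefore contribute at most
$$\frac1{24}\int_0^1\min\{s,1-s\}\,dq'(s)=\frac{q(0)+q(1)-2q(1/2)}{24}.$$
This second difference is unchanged when $u_i$ is replaced by $u_i-h$. Since $u_i-h\ge0$, its midpoint term can then be dropped. ∎

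*Proof of Lemma 3.* Start with $S_0=0$. Set $S_s=S_{s-1}+c_sq_sq_s^\top$ and $B_s=S_s^{1/2}$, where $c_s\ge0$ is the least value for which $q_sq_s^\top\preceq B_s$. The square root is operator monotone. So $c_s$ exists, is at most $\|q_s\|^2$, and gives $B_s\succeq B_{s-1}$.

For $0<c<c_s$, let $S(c)=S_{s-1}+cq_sq_s^\top$, and work on the common range of these matrices. Minimality of $c_s$ gives
$$\frac d{dc}\operatorname{tr}S(c)^{1/2}=\tfrac12q_s^\top S(c)^{-1/2}q_s>\tfrac12.$$
Hence $\sum_{j\le s}c_j\le2\operatorname{tr}B_s$. By continuity we may assume $M\succ0$, so that $q_j^\top M^{-1}q_j\le1$. Cauchy–Schwarz now gives
$$(\operatorname{tr}B_s)^2\le\operatorname{tr}M\cdot\operatorname{tr}(M^{-1}S_s)\le\operatorname{tr}M\sum_{j\le s}c_j\le2\operatorname{tr}M\cdot\operatorname{tr}B_s.\qquad∎$$

*Proof of Lemma 4.* Put $g=\nabla\phi$, $\vartheta=\operatorname{tr}(B'-B)$, $z=z(G,B)$ and $z'=z(G,B')$.

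*Raising the covariance.* Let $\zeta\sim\mathcal N(0,B'-B)$ and $r(\xi)=V(\xi)-\mathbb E_\zeta V(\xi+\zeta)$. Concavity and smoothness give $0\le r\le\vartheta/(2\beta)$. Hence
$$\Phi(G,B')\ge\Phi(G,B)-\vartheta/(2\beta). \tag{9}$$
Write $\xi=B^{1/2}\chi$ with $\chi$ standard Gaussian. Then $z-z'=\mathbb E\nabla r(\xi)$ and $\|z-z'\|\le\sqrt\vartheta/\beta$.

By (M2), $Zwg=B^{1/2}b_1+(B'-B)^{1/2}b_2$ with $\|b_1\|,\|b_2\|\le1$. Gaussian integration by parts gives
$$\langle B^{1/2}b_1,z-z'\rangle=\mathbb E\big[r(\xi)\langle b_1,\chi\rangle\big]\le\vartheta/(2\beta).$$
The second summand has norm at most $\sqrt\vartheta$, so its inner product with $z-z'$ is at most $\vartheta/\beta$. Therefore
$$w\phi(z')\ge w\gamma-3\vartheta/(2Z\beta). \tag{10}$$

*Adding the new terms.* Write a sample of $\mathcal N(0,B')$ as $\xi_0+sg$, where $s\sim\mathcal N(0,Z^2w^2)$ is independent of the centered Gaussian $\xi_0$. Define
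$$U(s)=\min_{v\in X}\{G(v)+\langle\xi_0,v\rangle+s\phi(v)\}.$$
This function is concave, with $|U'|\le P\gamma$ and $\mathbb EU'(s)=\phi(z')$.

We have $w\phi+\alpha w\phi_+=\max_{w\le h\le(1+\alpha)w}h\phi$. So after adding this term, the minimum is at least $\max_hU(s+h)$, over the same range of $h$. Since $U'$ is nonincreasing, the change in $\Phi$ is at least
$$\int_0^{(1+\alpha)w}\mathbb E\big[U'(s+h)_+\big]\,dh-\int_0^w\mathbb E\big[U'(s+h)_-\big]\,dh. \tag{11}$$

The likelihood ratio of $s+h$ with respect to $s$ is $\varrho=\exp(c\chi_0-c^2/2)$. Here $\chi_0=s/(Zw)$ is standard normal and $c=h/(Zw)\le2/Z\le\alpha/16$. We have $|\varrho-1|\le\alpha/4$ unless $|c\chi_0|>\alpha/8$. That event has probability at most
$$2\exp(-\alpha^2Z^2/512)=2/(3P)^2.$$
Also $\mathbb E(\varrho-1)^2=\exp(c^2)-1\le1/128$. By Cauchy–Schwarz, every function $q$ with values in $[0,P\gamma]$ satisfies
$$|\mathbb Eq(s+h)-\mathbb Eq(s)|\le\tfrac\alpha4\,\mathbb Eq(s)+\gamma/8.$$

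Apply this to $U'_+$ and $U'_-$, and use $(1+\alpha)(1-\alpha/4)\ge1+\alpha/4$. It follows that (11) is at least $(1+\alpha/4)w\phi(z')-3w\gamma/8$. By (10), this is at least $w\gamma/2-\vartheta/(2\beta)$. Adding (9) completes the proof. ∎

*Proof of Lemma 5.* **(a)** Initialization and Updates form convex combinations of valid functions. A Step changes $\hat a_i$ by the constant $\theta(\gamma_i-\gamma_i^+)\le0$. So the table stays valid.

By the minimax theorem, there are convex combinations $h_i$ of the recorded tangent planes with $\psi+\sum_ih_i\ge F(x)-\Gamma$ on $X$. Evaluating at $x$ gives $\sum_i(u_i-h_i)(x)\le\Gamma$.

Let $a_i$ be the same combinations of cuts. Lemma 2, applied with $h$ equal to each tangent plane, shows that $\sum_i\hat a_i$ lies below $\sum_ih_i$ by at most $\Gamma/24+n\eta\le\Gamma$. Thus $\psi+\sum_i\hat a_i\ge F(x)-2\Gamma$ on $X$, and evaluating at $x$ gives $\theta E\le2\Gamma$. Consequently
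$$L=\psi+\sum_i\hat a_i-F(x)-(1-\theta)E\ge-2\Gamma T\quad\text{on }X.$$
The table chosen in line 1 is at least as good.

**(b)** In a quiet state, $M_J$ is empty. So the values $\gamma_i^-$ of the active indices sum to at most $\sum_{j<J}|M_j|4^{j+1}\delta\le4Jn\delta$. By (2),
$$\sum_i\gamma_i^+\le3\big[(4J+1)n\delta+\delta K+E/24\big]=Y/2.$$
A Step occurs only when $L(z)\le-Y$. By convexity of $\psi$,
$$F(x')-F(x)\le\theta\Big(L(z)+\sum_i\gamma_i\Big)\le-\theta Y/2.$$
The iterates stay in $X$, so the total decrease is at most $\Gamma$. Hence the values of $Y$ at Steps sum to at most $2\Gamma T$. The claims follow from $Y\ge\Gamma/4$, $E_{\rm before}\le4Y$ and $E_{\rm after}\le Y/2$.

**(c)** At an Update, $\rho\ge\max\{k,1+K_i\}$, where $K_i$ is the value before the Update. Hence
$$w\le\frac{2\omega k}{1+K_i+k}\le2\omega\ln\frac{1+K_i+k}{1+K_i}.$$
These bounds telescope within a window. Only the final Update of the run can take $K_i$ beyond $\bar N$, and its weight is at most $\omega$. The total is at most $2\omega\ln(1+\bar N)+\omega\le1/4$.

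**(d)** By construction, $\phi(z)=\gamma_i^-=\rho\delta\ge\delta$. By (2), $\gamma_i\le3\rho\delta$. Applying (M1) to $u_i-\hat a_i$ at $x'$ gives
$$\nabla\phi\nabla\phi^\top\preceq6\theta\rho\delta\,(A+\lambda I)/n.$$
So $|\phi|\le\rho\delta+D\|\nabla\phi\|\le P\rho\delta$ on $X$. Lemma 3 supplies the conditions on $B'$.

Since $w^2\rho=\omega^2\min\{\rho,m\}$, the vector $q=Zw\nabla\phi$ satisfies
$$qq^\top\preceq C_1\min\{\rho,m\}\,(A+\lambda I)\preceq C_1(mA+k\lambda I),\qquad C_1=6\cdot768^2\,\frac{\theta\delta\ln3P}n.$$
By (M2), $q=q'+q''$ with $q'q'^\top\preceq C_1mA$ and $\|q''\|^2\le C_1k\lambda$. The matrix $M=2C_1mA+2\sum_{\text{Updates}}q''q''^\top$ dominates every $qq^\top$. Lemma 3 therefore gives $\operatorname{tr}B\le4C_1(m\tau+\lambda N)$.

By the definition of $Q$, we have $nm\tau D^2/\Gamma\le Q^3$ and $n\lambda D^2/\Gamma\le Q^2$. Together with (3), this yields
$$\frac{\operatorname{tr}B}\beta\le\frac{24\cdot768^2\,\delta\ln3P}{\Lambda^2}\cdot\frac{nD^2(m\tau+\lambda N)}{\Gamma Q^2}\le\frac{\omega\delta}8(Q+N).$$

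**(e)** Each iteration completes a window, makes a Step, or increases $N$ by $k\ge1$. So the loop terminates, after at most $\bar N+1$ Updates.

By Lemma 2, membership in $M_j$ can be computed and uncomputed with $\tilde O(1)$ queries. A search that succeeds at level $j$ finds an index with $\rho\ge4^j$. For $m=1$, it costs $\tilde O(2^j)$, and $k\ge2^j$. For $m=n$, it costs $\tilde O(4^j)$, and $k\ge4^j/2$ because $4^j<4n$. In both cases the cost is $\tilde O(k)$, and it never exceeds $\tilde O(n)$. These searches therefore cost $\tilde O(\bar N+n)$ in total.

A search that reaches line 2 of Algorithm 2 costs $\tilde O(n)$. In a quiet state it leads to a Step, which happens at most $8T$ times. In any other state, line 2 is reached with probability at most $1/(2n)$. The expected total is $\tilde O(\bar N+nT)=\tilde O(Q)$. ∎

## B Proof Details for the Lower Bounds

### B.1 Properties of the hard instances

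*Proof of Lemma 7.* **(a)** We have
$$\tfrac12\max\{s^2,r^2\}\le\varphi(s,r)\le\tfrac12(s^2+r^2). \tag{12}$$
For the lower bound, drop one of the two last terms in the definition. For the upper bound, take $\rho=\max\{|s|,r\}/2$. The same choice gives $\varphi=r^2/2$ when $|s|\le r/2$.

The function $(s,y)\mapsto\varphi(s,\|y\|)$ is the infimal convolution of $\max\{s^2,\|y\|^2\}$ with $s^2+\|y\|^2$. It is therefore convex and 2-smooth. So $g_j$ minus the mask is differentiable and nonnegative. This difference vanishes at every $x$ that sees neither $v_j$ nor $v_{j+1}$, and hence so does its gradient.

**(b)** By the 2-smoothness just noted, $g_j$ is smooth with respect to
$$8k^2\big[(v_j-v_{j+1})(v_j-v_{j+1})^\top+\nu^2I_b\big].$$
The second summand alone covers a mask. Let $A_i$ be the sum of these bounds over the terms of $f_i$. Let $A$ be block diagonal, with one block
$$8k^2\Big[\sum_j(v_j-v_{j+1})(v_j-v_{j+1})^\top+k\nu^2I_b\Big]$$
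for each chain. Then $A_i\preceq A$. The trace bounds follow from $b\nu^2=O(\ln2nk)$. In a regular instance, the Gram matrix of a chain has norm at most $1+k\nu/4$. This gives $\|A\|_\infty=O(k^2)$.

**(c)** Let $H$ be the contribution of one block to $nF$, including $\frac12\|x\|^2$, and put $t_j=\langle v_j,x\rangle$. By (12) and Cauchy–Schwarz, for every $j$,
$$H(x)\ge-kt_1+2k(t_1-t_j)^2+\tfrac12\|x\|^2\ge-\tfrac k8-kt_j+\tfrac12\|x\|^2. \tag{13}$$

Let $\bar v=\sum_jv_j$. Regularity gives $|\langle v_j,\bar v\rangle-1|\le k\nu/4\le1/400$, so $\|\bar v\|^2\le1.0025k$. Averaging (13) over $j$ gives $H\ge-k/8-\frac12\|\bar v\|^2\ge-k$. Since $H(0)=0$, the first claim follows.

A block carries at most $3nk$ links and masks. By (12),
$$H(\bar v)\le-0.9975k+\tfrac12k^5\nu^2+\big(6nk^3\nu^2+\tfrac12\big)\|\bar v\|^2\le-0.49k.$$
If $x$ does not see $v_k$, then (13) gives $H(x)\ge-k/8-k^2\nu^2/32\ge-0.13k$. So each unfinished chain adds at least $k/(3n)$ to the error. ∎

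### B.2 Proof for quantum algorithms

*Proof of Lemma 8.* Defer all measurements. Keep each input vector $v_{ij}$ in a register of its own, initially in uniform superposition. Let $\Pi_{ij}$ project onto the states in which the registers of $v_{ij},\dots,v_{ik}$ are all in uniform superposition. Define the progress operator
$$\mathsf N=\sum_{i=1}^n\sum_{j=1}^k(I-\Pi_{ij}).$$
Its expectation starts at $0$, and only queries can change it.

A query and $\mathsf N$ are both block diagonal with respect to the queried pair $(i,x)$. Fix this pair, and let $O$ be the corresponding block of the query. It commutes with $\Pi_{i'j}$ for all $i'\ne i$.

For $j<k$, let $O'$ be the query in which the links $g_j,\dots,g_{k-1}$ are replaced by masks. It depends only on $v_{i1},\dots,v_{ij}$, so $(I-\Pi_{i,j+1})O'\Pi_{ij}=0$. By Lemma 7(a), $O$ and $O'$ agree unless $x$ sees one of $v_{ij},\dots,v_{ik}$. For a unit vector in the range of $\Pi_{ij}$, the part on which this happens has norm at most $\sqrt{k\pi}$. Hence
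$$\|(I-\Pi_{i,j+1})\,O\,\Pi_{ij}\|\le2\sqrt{k\pi}.$$
It follows that every unit vector $\chi$ satisfies
$$\|(I-\Pi_{i,j+1})O\chi\|^2\le\|(I-\Pi_{ij})\chi\|^2+6\sqrt{k\pi}.$$
Sum over $j<k$, and bound $\|(I-\Pi_{i1})O\chi\|^2$ by $1$. Each query thus increases the expectation of $\mathsf N$ by at most $1+6k\sqrt{k\pi}\le2$. The same argument covers inverse and controlled queries.

Now let $\chi$ be the final state. Since $k\sum_i(I-\Pi_{ik})\preceq\mathsf N$, we have $\sum_i\|(I-\Pi_{ik})\chi\|^2\le n/25$. The output sees $v_{ik}$ with probability at most $(\|(I-\Pi_{ik})\chi\|+\sqrt\pi)^2$. So the expected fraction of finished chains is at most $1/25+3\sqrt\pi\le1/20$. ∎

### B.3 Proof for classical algorithms

*Proof of Lemma 9.* Let $o_j$ be the component that owns link $j$. Given $o_1,\dots,o_{j-1}$, it is uniform over at least $n/2$ values.

Run the algorithm against a simulated oracle with a pointer $j$, initially $1$. On a query $(i,x)$, the simulator first increments $j$ if $j<k$ and $i=o_j$. It then answers for $f_i$ with the links $g_j,\dots,g_{k-1}$ replaced by masks.

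All components have the same number of nonlinear terms. So each answer depends only on $v_1,\dots,v_j$ and $o_1,\dots,o_{j-1}$. In particular, $v_{j+1},\dots,v_k$ remain independent and uniform given the history.

By Lemma 7(a), a simulated answer is correct unless the query sees a vector that lay beyond the pointer when the query was made. The probability that some query or the output sees such a vector is at most $(nk/50+1)k\pi\le0.01$. Outside this event, the two runs agree, and the chain can be finished only if the pointer reaches $k$.

While the pointer stays at $j$, the algorithm learns only that its guesses differ from $o_j$. So each increment takes more than $n/4$ queries with conditional probability at least $1/2$. The number of these slow increments stochastically dominates $\mathrm{Binomial}(k-1,1/2)$. By Chebyshev's inequality, it exceeds $(k-1)/4$ except with probability at most $4/(k-1)\le0.04$. When it does, reaching $k$ takes more than $n(k-1)/16>nk/50$ queries. The chain is therefore finished with probability at most $0.05$. ∎
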